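# Finite Sample Limits for TD(0) with a Shuffled Replay Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite sample bounds for TD(0) often assume iid samples, and shuffled replay buffers are offered as a reason to accept this. We determine how far the iid expectation bound extends to shuffling. The setting is linear TD(0) with bounded features, discount $\gamma$, and a fixed on-policy buffer that is reshuffled before each pass. For $\gamma$ near one, we construct arbitrarily long buffers, of growing dimension, on which shuffling diverges at stepsizes for which sampling with replacement converges. We also prove an expectation bound for every buffer length and all non-increasing stepsizes in $(0,1]$. Up to universal constants, it differs from the iid bound in two terms, and neither can be dropped. The threshold below which constant stepsizes are stable on every buffer is $\Theta(\sqrt{1-\gamma})$. With stepsizes $(n+1)^{-\sigma}$, the worst-case amplification of the initial error is bounded for $\sigma>1/3$. For $\sigma<1/3$ it is exponential in a power of $1/(1-\gamma)$, which we identify.

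## 1 Introduction

The TD(0) algorithm estimates a value function by correcting a weight vector after each observed transition. With linear function approximation, its stability rests on a balance in the data. A single update can increase the error, but on-policy updates decrease it on average. If the transitions are weighted differently, the algorithm may diverge (Baird 1995; Tsitsiklis and Van Roy 1997).

Dalal, Szörényi, Thoppe, and Mannor (2018) gave finite sample bounds for TD(0) with no projection and no problem-dependent stepsizes. Their expectation bound covers $\alpha_n=(n+1)^{-\sigma}$ for every $\sigma\in(0,1)$. They assume iid samples, and argue in a footnote that long shuffled replay buffers bring practice closer to this assumption. They also suggest that bounded features should allow a stronger expectation bound.

We ask how strong such a bound can be when the buffer is actually shuffled. A shuffled pass uses each transition exactly once, so it might seem to preserve the on-policy balance even better than iid sampling. We show that it can destroy this balance, and we find the stepsizes at which this happens.

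### Existing Literature

With iid samples and bounded features, TD(0) is stable over a range of constant stepsizes that does not shrink as $\gamma\to1$ (Lakshminarayanan and Szepesvári 2018). Kobeissi and Berthier (2026) determine this range, and also motivate the iid model by replay buffers. High-probability bounds appear in Samsonov et al. (2024). Prashanth, Korda, and Munos (2021) treat a fixed batch sampled with replacement. Samples taken in trajectory order are studied by Bhandari, Russo, and Singal (2018), Srikant and Ying (2019), and Lee and Orabona (2026). These results do not cover shuffling.

Shuffling has been studied extensively in optimization. The bounds we know either use convexity of each summand (Nagaraj, Jain, and Netrapalli 2019; Mishchenko, Khaled, and Richtárik 2020), shrink the stepsize with the number of summands (Das, Schölkopf, and Muehlebach 2022), or tune it to the strong convexity of the average (Sherman, Koren, and Mansour 2021). Individual TD updates can be expansive, and we want stepsizes that depend on neither the buffer length nor the conditioning. It is also known that shuffling can be slower than sampling with replacement (De Sa 2020; see also Lai and Lim 2020).

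We build on three earlier ideas. Comparing a used sample with an unused one is central to Shamir (2016), Nagaraj et al. (2019), and Sherman et al. (2021). The last of these is closest to our upper bound. Absorbing a derivative by lowering a parameter over time comes from abstract Cauchy–Kovalevskaya arguments (Nishida 1977). Finally, the second-order drift behind our examples is the one that Smith et al. (2021) interpret as a regularizer for shuffled gradient descent.

### Our Contributions

We first show that the iid guarantees fail under shuffling. In our main example the Markov chain is ergodic and reversible, the driving matrix is a multiple of the identity, and the rewards are zero. Yet the error can grow exponentially within a single pass, before any stored sample is reused.

We then give what is, to our knowledge, the first finite sample bound for shuffled TD(0) whose stepsize restrictions involve neither the buffer length nor the conditioning. Its proof uses a new Lyapunov function: the mean squared error of an auxiliary run with randomly perturbed stepsizes. A buffer of five transitions shows that both of the bound's corrections to the iid estimate are necessary.

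## 2 Problem Setup

Fix $\gamma\in(0,1)$ and put
$$\varepsilon:=\sqrt{1-\gamma^2},\qquad\text{so that}\qquad 1-\gamma\le\varepsilon^2\le2(1-\gamma).$$
A *buffer* is a list of transitions $(\phi_i,\phi_i',r_i)$, $i=1,\dots,B$. Here $\phi_i,\phi_i'\in\mathbb R^d$ are the features of a state and its successor, and $r_i$ is the reward. We assume the following throughout.

$\mathcal A_1$. For all $i$, $\|\phi_i\|\le1/2$ and $\|\phi_i'\|\le1/2$.

$\mathcal A_2$. The matrix $\sum_i\phi_i\phi_i^\top$ is nonsingular, and $\sum_i\phi_i'\phi_i'^\top\preceq\sum_i\phi_i\phi_i^\top$.

The inequality in $\mathcal A_2$ says that the buffer is on-policy. It holds for complete episodes whose terminal features are zero. It holds with equality for a *closed* buffer, meaning a trajectory that ends in its starting state.

Let $\psi_i=\phi_i-\gamma\phi_i'$ and $A_i=\phi_i\psi_i^\top$. Given a deterministic $\theta_0$ and deterministic stepsizes $\alpha_n\in(0,1]$, TD(0) performs
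$$\theta_{n+1}=\theta_n+\alpha_n\,(r_{i_n}-\psi_{i_n}^\top\theta_n)\,\phi_{i_n}.\tag{1}$$
Under *iid sampling*, the indices $i_n$ are independent and uniform. For a closed buffer, this is the model of Dalal et al. applied to the buffer's empirical Markov chain. Under *shuffling*, time is divided into passes of $B$ steps, and each pass follows an independent uniform permutation of the buffer.

Define
$$A=\frac1B\sum_iA_i,\qquad \theta^*=A^{-1}\frac1B\sum_ir_i\phi_i,\qquad\lambda=\lambda_{\min}(A+A^\top).$$
Errors are measured from the buffer's own fixed point, so we set $x_n=\theta_n-\theta^*$. The residuals $e_i=r_i-\psi_i^\top\theta^*$ satisfy $\sum_ie_i\phi_i=0$. Write $R^2=B^{-1}\sum_ie_i^2$ and $t_n=\sum_{k<n}\alpha_k$.

For $y\in\mathbb R^d$, let $u_i=\phi_i^\top y$, $\delta_i=\psi_i^\top y$, and $D_i(y)=\delta_i^2+\varepsilon^2u_i^2$. A bar denotes an average over $i$. We have
$$2u_i\delta_i=\delta_i^2+u_i^2-\gamma^2(\phi_i'^\top y)^2.\tag{2}$$
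Averaging and using $\mathcal A_2$ gives
$$y^\top(A+A^\top)y\ge\bar D(y).\tag{3}$$
In particular, $\lambda>0$ and $A$ is invertible. Also $\lambda\le2\|A\|\le1$.

Under iid sampling, squaring (1) and using (3) gives $\mathbb E\|x_{n+1}\|^2\le(1-\lambda\alpha_n/2)\,\mathbb E\|x_n\|^2+\alpha_n^2R^2/2$. Hence
$$\mathbb E\|x_n\|^2\le e^{-\lambda t_n/2}\|x_0\|^2+\frac{R^2}2\sum_{k<n}e^{-\lambda(t_n-t_{k+1})/2}\alpha_k^2.\tag{4}$$
This standard estimate is our benchmark. It has the form of Theorem 4.2 of Dalal et al., with their prefactor $K_p$ replaced by one.

## 3 Main Results

We begin with the part of (4) that survives shuffling.

**Theorem 3.1 (Expectation Bound under Shuffling).** *There is a universal constant $C$ such that, for every buffer satisfying $\mathcal A_1$ and $\mathcal A_2$ and all non-increasing stepsizes in $(0,1]$, shuffled TD(0) satisfies*
$$\mathbb E\|x_n\|^2\le K_n\left[e^{-\lambda t_n/4}\|x_0\|^2+CR^2\sum_{k<n}e^{-\lambda(t_n-t_{k+1})/4}\Big(\alpha_k^2+\frac{\alpha_k^3}{\varepsilon^2}\Big)\right]$$
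*for all $n$, where*
$$K_n=\exp\Big(C\sum_{k<n:\ \alpha_k>\varepsilon/16}\alpha_k^3\Big).$$

**Remark 3.2 (The two corrections).** Apart from universal constants, this bound differs from (4) by the factor $K_n$ and the noise term $\alpha_k^3/\varepsilon^2$. Neither depends on $B$, $d$, or $\lambda$. The bound also holds in the middle of a pass.

The next result shows that a long buffer and a perfectly conditioned $A$ do not restore (4).

**Theorem 3.3 (Blow-up on Long Buffers).** *Let $\varepsilon\le1/100$. There are arbitrarily long closed buffers satisfying $\mathcal A_1$ and $\mathcal A_2$, with zero rewards and an ergodic reversible empirical chain, such that*
$$A=\frac\lambda2I\qquad\text{and}\qquad\lambda B\ge\frac1{140\,\varepsilon}.$$
*Their dimension grows linearly with $B$. On each of them, for a suitable unit vector $x_0$, every constant stepsize $\alpha\in(0,1]$, and every integer $T\ge1$,*
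$$\mathbb E\|x_{TB}\|^2\le e^{-\alpha\lambda BT/2}\quad\text{under iid sampling},$$
$$\|\mathbb Ex_{TB}\|\ge\Big(\tfrac13e^{\alpha\lambda B}\Big)^T\quad\text{under shuffling}.$$

**Remark 3.4 (A single pass).** For fixed $\alpha$ and $\gamma\to1$, the first $B$ iid steps shrink the error by a factor $e^{\Omega(1/\sqrt{1-\gamma})}$. One shuffled pass enlarges it by such a factor.

Our last theorem provides matching lower bounds for the two corrections.

**Theorem 3.5 (Both Corrections Are Necessary).** *Let $\varepsilon\le1/20$. In each case below there is a closed buffer with three states, five transitions, and $d=2$ on which shuffled TD(0), started from a suitable unit vector $x_0$, behaves as stated. The buffer satisfies $\mathcal A_1$ and $\mathcal A_2$, and its empirical chain is ergodic and reversible.*

*(a) For a constant stepsize $\alpha\in[20\varepsilon,1]$, the rewards are zero and $\|x_n\|\to\infty$ exponentially fast, almost surely.*

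*(b) For a constant stepsize $\alpha\le\varepsilon$, we have $0<R\le1$ and*
$$\liminf_{T\to\infty}\mathbb E\|x_{5T}\|^2\ge\frac{\alpha^2R^2}{250\,\lambda\varepsilon^2}.$$

*(c) For $\alpha_n=(n+1)^{-\sigma}$ with $0<\sigma<1/3$, and $\varepsilon$ small enough in terms of $\sigma$, the rewards are zero and*
$$\sup_n\|\mathbb Ex_n\|\ge\tfrac12\exp\big(c_\sigma\,\varepsilon^{3-1/\sigma}\big),$$
*where $c_\sigma>0$ depends only on $\sigma$.*

To summarize these results, let $\alpha_c(\gamma)$ be the supremum of those $a\le1$ for which every constant stepsize in $(0,a]$ keeps $\mathbb E\|x_n\|^2$ bounded on every shuffled buffer. For $\alpha_n=(n+1)^{-\sigma}$, let $\mathcal K(\sigma,\gamma)$ be the supremum of $\mathbb E\|x_n\|^2$ over all $n$, all unit $x_0$, and all shuffled buffers with $R=0$. By (4), the iid counterparts of both quantities equal one.

**Corollary 3.6 (Stepsize Thresholds).** *We have $\varepsilon/16\le\alpha_c(\gamma)\le20\varepsilon$. For fixed $\sigma>1/3$, $\mathcal K(\sigma,\gamma)$ is bounded uniformly in $\gamma$. For fixed $\sigma\in(0,1/3)$,*
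$$\ln\mathcal K(\sigma,\gamma)=\Theta\Big((1-\gamma)^{-\frac{1-3\sigma}{2\sigma}}\Big)\qquad\text{as }\gamma\to1.$$

*Proof.* For constant $\alpha\le\varepsilon/16$, Theorem 3.1 holds with $K_n=1$. The upper bound on $\alpha_c$ follows from Theorem 3.5(a), and is trivial if $20\varepsilon>1$. For $\sigma>1/3$, the series $\sum_k\alpha_k^3$ converges. For $\sigma<1/3$, the sum in $K_n$ is at most $(16/\varepsilon)^{(1-3\sigma)/\sigma}/(1-3\sigma)$, which matches Theorem 3.5(c). ∎

**Remark 3.7 (Stable but less accurate).** For constant $\alpha\le\varepsilon/16$, the limiting mean squared error under shuffling is $O\big((\alpha+\alpha^2/\varepsilon^2)R^2/\lambda\big)$. This has the order of the iid bound $\alpha R^2/\lambda$ when $\alpha=O(1-\gamma)$. By Theorem 3.5(b), that iid bound can fail once $\alpha>250\varepsilon^2$.

**Remark 3.8 (Comparison to Dalal et al.).** Their Remark 3.4 points out that the iid expectation bound does not need square-summable stepsizes. Under shuffling, cube summability is enough for a prefactor independent of $\gamma$. For $\sigma<1/3$, an exponentially large prefactor in the role of $K_p$ is unavoidable, even with bounded features and zero rewards.

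## 4 Proof of Theorem 3.1

The next sample in a pass is uniform over the unused transitions only. We express the resulting bias through the sensitivities of the iterate to its earlier stepsizes. To control them, we add noise of level $w$ to those stepsizes and let $V_k(w)$ be the resulting mean squared error. The weighted squared sensitivities then sum to $V_k'(w)$, so lowering $w$ slightly at each step pays for the bias.

Put $\hat\alpha=\varepsilon/16$ and
$$\beta_k=\begin{cases}\max\{\alpha_k^2,\ \alpha_k^3/\hat\alpha^2\},&\alpha_k\le\hat\alpha,\\ \alpha_k,&\alpha_k>\hat\alpha,\end{cases}\qquad\qquad\chi_k=\alpha_k^3\,\mathbf 1\{\alpha_k>\hat\alpha\}.$$
Then
$$\alpha_k^2\le\beta_k\le\min\{\alpha_k,\ \alpha_k^2+256\,\alpha_k^3/\varepsilon^2\}.\tag{5}$$

Fix a pass and renumber its steps $0,\dots,B-1$. A subscript $(k)$ refers to the transition in position $k$. Let $\xi_0,\dots,\xi_{B-1}$ be independent uniform signs, independent of everything else. For $w\ge0$, define
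$$z_k=\alpha_k+\sqrt{w\beta_k}\,\xi_k,\qquad y_{k+1}=y_k-z_k\big(\psi_{(k)}^\top y_k-e_{(k)}\big)\phi_{(k)}.$$
Here $y_0$ is the actual error at the start of the pass, which is independent of the pass's permutation. Let $V_k(w)=\mathbb E\|y_k\|^2$. Thus $V_k(0)$ is the actual mean squared error.

The vector $y_k$ is affine in each $z_l$ separately. For fixed $k$ and $l<k$, write
$$h_l=\partial y_k/\partial z_l,\qquad H_l=\beta_l\,\mathbb E\|h_l\|^2.$$

**Lemma 4.1 (Perturbed Run).** *The function $V_k$ is a polynomial with nonnegative coefficients. Moreover, $\sum_{l<k}H_l=V_k'(w)$ and $wH_l\le V_k(w)$.*

*Proof.* Expanding around $z=\alpha$ gives
$$y_k=\sum_{S\subseteq\{0,\dots,k-1\}}c_S\prod_{l\in S}\sqrt{w\beta_l}\,\xi_l,$$
where the vectors $c_S$ depend on neither $w$ nor the signs. Put $a_S=\mathbb E\|c_S\|^2\prod_{l\in S}\beta_l$. Distinct products of signs are orthogonal, so
$$V_k(w)=\sum_Sa_Sw^{|S|},\qquad H_l=\sum_{S\ni l}a_Sw^{|S|-1}.$$
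All three claims follow. ∎

**Lemma 4.2 (Exchange Identity).** *Let $f_i(y)=y^\top Q_iy+2g_i^\top y$ be deterministic, with $Q_i$ symmetric, and put $G_i=Q_iy_k+g_i$. For $k<B$,*
$$\mathbb Ef_{(k)}(y_k)-\mathbb E\bar f(y_k)=\frac1B\sum_{l<k}\mathbb E\Big[2\alpha_l\,(G_{(k)}-G_{(l)})^\top h_l+(w\beta_l-\alpha_l^2)\,h_l^\top(Q_{(k)}-Q_{(l)})h_l\Big].$$

*Proof.* We have $\bar f=B^{-1}\sum_lf_{(l)}$. For $l\ge k$, exchangeability gives $\mathbb Ef_{(l)}(y_k)=\mathbb Ef_{(k)}(y_k)$. The left side therefore equals $B^{-1}\sum_{l<k}\mathbb EF_l(y_k)$, where $F_l=f_{(k)}-f_{(l)}$.

Fix $l<k$ and write $F_l(y)=y^\top Qy+2g^\top y$. We have $y_k=y^\circ+z_lh_l$, where $y^\circ$ is the iterate obtained by skipping step $l$. Swapping the transitions in positions $l$ and $k$ preserves both $y^\circ$ and the law of the permutation, but reverses the sign of $F_l$. Hence $\mathbb EF_l(y^\circ)=0$.

None of $y^\circ$, $h_l$, $Q$, and $g$ depends on $\xi_l$. Averaging over $\xi_l$ gives
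$$\mathbb EF_l(y_k)=\mathbb E\big[2\alpha_l(Qy^\circ+g)^\top h_l+(\alpha_l^2+w\beta_l)\,h_l^\top Qh_l\big]$$
and
$$\mathbb E\big[(Qy_k+g)^\top h_l\big]=\mathbb E\big[(Qy^\circ+g)^\top h_l+\alpha_l\,h_l^\top Qh_l\big].$$
Use the second identity to eliminate $y^\circ$ from the first. ∎

**Lemma 4.3 (One Step).** *For $k<B$ and $w\in[1/4,1/2]$,*
$$V_{k+1}(w)\le\rho_k\,V_k\Big(w+\frac1{4B}\Big)+50\beta_kR^2,\qquad\rho_k:=1-\frac{\lambda\alpha_k}4+\frac{1084}B\sum_{l<k}\chi_l.$$

*Proof.* Evaluate $u_i$, $\delta_i$, and $D_i$ at $y_k$, and abbreviate $V=V_k(w)$. By (5), $\mathbb Ez_k^2\le\frac32\beta_k\le\frac32\alpha_k$. By $\mathcal A_1$,
$$\|\phi_i\|^2(\delta_i-e_i)^2\le\tfrac13\delta_i^2+e_i^2.$$
Also $\mathbb Ee_{(l)}^2=R^2$ for every position $l$. Define the quadratic function
$$f_i=-2u_i(\delta_i-e_i)+\tfrac58D_i.$$
Squaring the update gives
$$V_{k+1}(w)\le V+\alpha_k\,\mathbb E\big[f_{(k)}-\tfrac18D_{(k)}\big]+\tfrac32\beta_kR^2.\tag{6}$$
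Since $\sum_ie_i\phi_i=0$, inequality (3) gives
$$\bar f=-y_k^\top(A+A^\top)y_k+\tfrac58\bar D\le-\tfrac\lambda4\|y_k\|^2-\tfrac18\bar D.\tag{7}$$
It remains to bound $\alpha_k\mathbb E[f_{(k)}-\bar f]$. We treat the two kinds of terms in Lemma 4.2 in turn.

*Terms linear in $h_l$.* Differentiating $f_i$ gives
$$G_i=\delta_i\big(\tfrac58\psi_i-\phi_i\big)+u_i\big(\tfrac58\varepsilon^2\phi_i-\psi_i\big)+e_i\phi_i.$$
Substituting $\psi_i=\phi_i-\gamma\phi_i'$ shows that the three vectors have norms at most $\frac12$, $1$, and $\frac12$. Hence $\|G_i\|^2\le\frac32(\delta_i^2+u_i^2+e_i^2)$. With $\omega=\alpha_k^2\alpha_l^2/\beta_l$, Young's inequality yields
$$2\alpha_k\alpha_l|G_i^\top h_l|\le\tfrac1{16}\beta_l\|h_l\|^2+24\,\omega\,(\delta_i^2+u_i^2+e_i^2).$$
By (5), $\omega\le\alpha_k^2\le\beta_k$. Recall also that $\alpha_k\le\alpha_l$.

- If $\alpha_l\le\hat\alpha$, then $\omega\le\alpha_k\hat\alpha^2=\alpha_k\varepsilon^2/256$. Thus $24\omega(\delta_i^2+u_i^2)\le\alpha_kD_i/8$.
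- If $\alpha_l>\hat\alpha$, then $\omega\le\alpha_l^3=\chi_l$. Thus $24\omega(\delta_i^2+u_i^2)\le30\chi_l\|y_k\|^2$.

In both cases,
$$2\alpha_k\alpha_l|G_i^\top h_l|\le\tfrac1{16}\beta_l\|h_l\|^2+\tfrac18\alpha_kD_i+30\chi_l\|y_k\|^2+24\beta_ke_i^2.\tag{8}$$

*Terms quadratic in $h_l$.* By (2), for any $h$,
$$h^\top Q_ih=\gamma^2(\phi_i'^\top h)^2-\big(1-\tfrac58\varepsilon^2\big)(\phi_i^\top h)^2-\tfrac38(\psi_i^\top h)^2.$$
This lies between $-\frac58\|h\|^2$ and $\frac14\|h\|^2$. Also $|w\beta_l-\alpha_l^2|\le\beta_l$. After multiplication by $\alpha_k$, the expected quadratic term is therefore at most $\alpha_kH_l$. We have
$$\alpha_kH_l\le\tfrac1{16}H_l+1024\,\chi_lV.\tag{9}$$
Indeed, this is immediate if $\alpha_l\le1/16$. Otherwise $\alpha_k\le\alpha_l\le256\chi_l$, and $H_l\le4V$ by Lemma 4.1.

*Combining the terms.* Apply (8) to the transitions in positions $k$ and $l$, add (9), and sum over $l<k$. Note that
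$$\frac1B\sum_{l<k}\big(D_{(k)}+D_{(l)}\big)\le D_{(k)}+\bar D.$$
Lemmas 4.1 and 4.2 now give
$$\alpha_k\mathbb E[f_{(k)}-\bar f]\le\frac3{16B}V_k'(w)+\frac{\alpha_k}8\mathbb E[D_{(k)}+\bar D]+\frac{1084}B\sum_{l<k}\chi_lV+48\beta_kR^2.$$
The terms involving $D$ cancel against those in (6) and (7). Thus
$$V_{k+1}(w)\le\rho_kV_k(w)+\frac3{16B}V_k'(w)+50\beta_kR^2.$$
Since $\rho_k\ge3/4$, the first two terms sum to at most $\rho_k[V_k(w)+V_k'(w)/(4B)]$. Convexity of $V_k$ on $[0,\infty)$ completes the proof. ∎

*Proof of Theorem 3.1.* Let $w_k=\frac12-\frac k{4B}$. If the global step $n$ has position $k<B$ in its pass, set $U_n=V_k(w_k)$. Since $V_k$ is non-decreasing, $\mathbb E\|x_n\|^2\le U_n$. Equality holds at the start of each pass.

Lemma 4.3 at $w=w_{k+1}$ gives, in global indices,
$$U_{n+1}\le\rho_nU_n+50\beta_nR^2.$$
This includes the last step of a pass, because $V_B(0)\le V_B(w_B)$. Each $\chi_l$ appears in at most $B$ of the factors $\rho_j$. Therefore, for $0\le k\le n$,
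$$\prod_{j=k}^{n-1}\rho_j\le\exp\Big(-\frac\lambda4(t_n-t_k)+1084\sum_{l<n}\chi_l\Big).$$
Unrolling the recursion and using (5) proves the theorem. ∎

## 5 Proofs of Theorems 3.3 and 3.5

The proofs of Lemmas 5.2 and 5.3 are in Appendix A.

### Outline of Approach

For a fixed buffer and a small constant stepsize, the mean matrix of a shuffled pass is
$$\exp\Big(-\alpha\sum_iA_i-\frac{\alpha^2}2\sum_iA_i^2\Big)+O(\alpha^3).$$
Since $A_i^2=(\psi_i^\top\phi_i)A_i$, transition $i$ receives the effective weight $1+\alpha\psi_i^\top\phi_i/2$. Shuffling therefore acts like a slightly off-policy distribution.

In our examples, two kinds of transitions push one coordinate in opposite directions. Each push has order $\varepsilon$, and their sum is a damping of order $\varepsilon^2$. Auxiliary features raise the effective weight of the expanding transitions by order $\alpha$. The resulting gain $\alpha\varepsilon$ exceeds the damping once $\alpha$ is a large enough multiple of $\varepsilon$.

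### Preliminaries

Fix integers $m,J\ge1$ and $\eta\in(0,1/10]$. Put $p=\sqrt{6/25}$ and $\kappa=\gamma-\varepsilon$. Let $v_0,\dots,v_J$ be the standard basis of $\mathbb R^{J+1}$. The states are a hub $o$ and leaves $(j,s)$, with $1\le j\le J$ and $s=\pm1$. Their features are
$$\phi(o)=\eta v_0,\qquad\phi(j,s)=\kappa\eta v_0+spv_j.$$
For a parameter $r\in\{0,1\}$, the buffer contains:

- $m$ *inward* transitions from each leaf to the hub, with reward $r$;
- $m$ *outward* transitions from the hub to each leaf, with reward $-\kappa r$;
- one loop at the hub, with reward zero.

Thus $B=4mJ+1$, and the transitions can be ordered into a closed trajectory. The empirical chain is a random walk on a star with a loop, so it is ergodic and reversible. Both $\mathcal A_1$ and $\mathcal A_2$ hold. Direct summation gives $\sum_ir_i\phi_i=0$, so $\theta^*=0$. It also gives
$$BA=\operatorname{diag}\big(\eta^2(4mJ\varepsilon^2+1-\gamma),\ 2mp^2,\dots,2mp^2\big).\tag{10}$$

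Use the coordinates $X=\eta v_0^\top\theta$ and $W_j=pv_j^\top\theta$. For a step of size $\alpha$, let $q=\alpha p^2$. Since $1-\gamma\kappa=\varepsilon(\gamma+\varepsilon)$, the updates are as follows, with old values on every right side:
$$\begin{aligned}
\text{inward from }(j,s):\quad&X\leftarrow X+\alpha\eta^2\kappa\,(r+\varepsilon X-sW_j),\\
&W_j\leftarrow(1-q)W_j+sq\,(r+\varepsilon X);\\
\text{outward to }(j,s):\quad&X\leftarrow X-\alpha\eta^2\big(\kappa r+\varepsilon(\gamma+\varepsilon)X-s\gamma W_j\big);\\
\text{loop}:\quad&X\leftarrow X-\alpha\eta^2(1-\gamma)X.
\end{aligned}\tag{11}$$

**Lemma 5.1 (Mean of a Pass).** *Given the iterate at the start of a pass, the expected value of $X$ at its end is $MX+Nr$. Here $M$ and $N$ are deterministic and do not depend on the starting iterate or on $r$.*

*Proof.* The expectation is linear in $(X,W_1,\dots,W_J,r)$. Reflecting $v_j$ only permutes the buffer. Hence the coefficient of $W_j$ equals its own negative. ∎

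We always take $\theta_0=v_0$. When $r=0$, it follows that $v_0^\top\mathbb Ex_{TB}$ is the product of the multipliers $M$ of the first $T$ passes.

### Part I – Long Buffers

Let $\varepsilon\le1/100$, so that $\kappa\ge0.98$. Choose
$$r=0,\qquad m=\Big\lfloor\frac\kappa{64\varepsilon}\Big\rfloor\ge1,\qquad\eta^2=\frac{2mp^2}{4mJ\varepsilon^2+1-\gamma}.$$
For large $J$ we have $\eta\le1/10$. By (10), $A$ is a multiple of the identity, and
$$\lambda B=4mp^2\ge\frac{0.96\,\kappa}{128\,\varepsilon}\ge\frac1{140\,\varepsilon}.$$
Fix a constant stepsize $\alpha$ and put $L=2mq=\alpha\lambda B/2$.

**Lemma 5.2 (Limiting Equation).** *As $J\to\infty$, $M\to\mu(1)$ uniformly in $\alpha\in(0,1]$, where $\mu(0)=1$ and*
$$\mu'(t)=-L\mu(t)+\frac{\kappa L^2}{4m\varepsilon}\int_0^t\big(1-q(t-\tau)\big)^{2m-2}\mu(\tau)\,d\tau.\tag{12}$$

The first term of (12) is the drift of the usual limiting ODE. The integral is the effect of shuffling.

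*Proof of Theorem 3.3.* The iid estimate is (4) with $R=0$.

For shuffling, our choice of $m$ gives $\kappa/(4m\varepsilon)\ge16$. Since $1-z\ge e^{-2z}$ on $[0,1/2]$, the kernel in (12) is at least $e^{-2L(t-\tau)}$. Let $Z(t)=e^{2Lt}\mu(t)$. As long as $Z$ has stayed positive,
$$Z'(t)\ge16L^2\int_0^tZ(\tau)\,d\tau.$$
Thus $Z$ is non-decreasing and stays positive on $[0,1]$. Integrating and iterating this inequality gives $Z(t)\ge\cosh(4Lt)$. Hence
$$\mu(1)\ge\tfrac12e^{2L}=\tfrac12e^{\alpha\lambda B}.$$
By Lemma 5.2, for all large $J$ we have $M\ge\frac13e^{\alpha\lambda B}$ for every $\alpha\in(0,1]$. Lemma 5.1 gives $\|\mathbb Ex_{TB}\|\ge M^T$. ∎

### Part II – Five Transitions

Now let $m=J=1$ and $\varepsilon\le1/20$. Put $\zeta=4\varepsilon^2+1-\gamma$. Then
$$\kappa\ge0.948,\qquad4\varepsilon^2\le\zeta\le4.51\varepsilon^2,\qquad\lambda=2\eta^2\zeta/5.$$

**Lemma 5.3 (Multipliers).**

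*(i) For fixed $\gamma$ and a fixed constant stepsize $\alpha$, as $\eta\to0$,*
$$M=1+\alpha\eta^2(q\kappa\varepsilon-\zeta)+O(\eta^4),\qquad N=\alpha\eta^2q\kappa+O(\eta^4).$$

*(ii) Let $\eta=1/10$, and let the stepsizes of a pass lie in $[a/5,a]$, where $a\le1$. For universal constants $c_1,C_1>0$,*
$$M\ge1+c_1a^2\varepsilon-C_1(a\varepsilon^2+a^3\varepsilon).$$

*Proof of Theorem 3.5.* (a) Take $r=0$. Since $\alpha\ge20\varepsilon$, we have $q\kappa\varepsilon\ge4.55\varepsilon^2>\zeta$.

Suppose a pass starts with $X>0$ and $|W_1|\le X$, as the first one does. By (11), the first coordinate equals $X(1+O(\eta^2))$ throughout the pass, whatever the order. At its end,
$$|W_1^{\rm end}|\le\big[(1-q)^2+q(2-q)\varepsilon+O(\eta^2)\big]X.$$
Because $(1-q)^2+q(2-q)\varepsilon<1$, for small $\eta$ every pass starts with $X>0$ and $|W_1|\le X$.

The increments $\ln(X^{\rm end}/X)$ are therefore uniformly $O(\eta^2)$. By Lemmas 5.1 and 5.3(i), their conditional means are
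$$\alpha\eta^2(q\kappa\varepsilon-\zeta)+O(\eta^4).$$
For a small fixed $\eta$, these means are bounded below by a positive number. The strong law for bounded martingale differences gives almost sure exponential growth.

(b) Take $r=1$, so that $0<R\le1$. Since $\alpha\le\varepsilon$, we have $0<\zeta-q\kappa\varepsilon<\zeta$. For small $\eta$, Lemma 5.3(i) gives $M\in(0,1)$ and $N/(1-M)\ge q\kappa/\zeta$. By Lemma 5.1, the mean of $X$ at the ends of passes converges to $N/(1-M)$. Therefore
$$\liminf_{T\to\infty}\mathbb E\|x_{5T}\|^2\ge\frac{q^2\kappa^2}{\eta^2\zeta^2}=\frac{2q^2\kappa^2}{5\lambda\zeta}\ge\frac{\alpha^2R^2}{250\,\lambda\varepsilon^2}.$$

(c) Take $r=0$ and $\eta=1/10$. If a pass begins with stepsize $a$, all its stepsizes lie in $[a/5,a]$. Put $c_2=c_1/(4C_1)$.

The number of passes with $a>c_2$ depends only on $\sigma$, and each has $M\ge1-2C_1\varepsilon$. For small $\varepsilon$, their multipliers have product at least $1/2$.

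They are followed by the passes with $\varepsilon/c_2\le a\le c_2$. For small $\varepsilon$ there are $\Omega(\varepsilon^{-1/\sigma})$ of these, with a constant depending on $\sigma$. By Lemma 5.3(ii), each has
$$M\ge1+\tfrac12c_1a^2\varepsilon\ge1+\frac{c_1}{2c_2^2}\,\varepsilon^3.$$
Multiplying these bounds proves the claim. ∎

## 6 Discussion

For TD(0) on a fixed on-policy buffer, shuffling and iid sampling are not interchangeable. In the worst case, shuffling retains the iid expectation bound, up to constants, only for constant stepsizes of order at most $1-\gamma$. It retains stability only up to order $\sqrt{1-\gamma}$. By (4), drawing from the same buffer with replacement avoids both restrictions.

We have not optimized the constants $1/16$ and $20$ in the stability threshold. At the boundary $\sigma=1/3$, Theorem 3.1 bounds $\mathcal K$ by a polynomial in $1/(1-\gamma)$, and we do not know whether $\mathcal K$ is bounded.

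Theorem 3.3 does not assert divergence for one fixed chain as $B\to\infty$. It shows that any buffer length guaranteeing the iid behavior in terms of $\lambda$ and $\gamma$ must be at least of order $1/(\lambda\sqrt{1-\gamma})$. Whether this length suffices is open. It would also be useful to extend the perturbed-stepsize argument to higher moments, and to buffers whose contents change during learning.

## A Supplementary Material for Section 5

*Proof of Lemma 5.2.* Generate the shuffle by giving each transition $i$ an independent uniform label $\tau_i\in[0,1]$ and processing the labels in increasing order. By linearity, start from $X=1$ and $W_j=0$. Let $X(t)$ and $W_j(t)$ be the values after all labels below $t$ have been processed. Put $\mu_J(t)=\mathbb EX(t)$, so that $M=\mu_J(1)$. In this proof, implied constants depend only on $\gamma$.

We first bound the path. By (11), each $W_j$ is a convex combination of zero and earlier values of $\pm\varepsilon X$. Each update therefore changes $X$ by at most $\eta^2$ times the running maximum of $|X|$. Since $\eta^2=O(1/J)$ and $B=O(J)$,
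$$\sup_t|X(t)|\le(1+\eta^2)^B=O(1).$$

Call the $4m$ transitions involving the leaves $(j,\pm1)$ *block $j$*. Let $X^{(j)}$ be the path obtained by skipping this block. It is independent of the block's labels. In the coordinates other than $W_j$, the difference between the two runs starts at zero and obeys the same linear updates, apart from $4m$ increments of size $O(1/J)$ to $X$. The preceding argument thus gives
$$\sup_t|X(t)-X^{(j)}(t)|=O(1/J).$$

The total increment that block $j$ contributes to $X$ before time $t$ is $\eta^2$ times a linear combination of the values $X(\tau_i)$, for $i$ in that block. The coefficients are bounded and depend only on $t$ and the block's labels. Inside the expectation we may therefore replace $X$ by $X^{(j)}$, then by its mean path, and then by $\mu_J$. The error is $O(1/J^2)$ per block.

We now compute this expectation. The terms of (11) that contain $X$ directly contribute at rate
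$$2m\alpha\eta^2\big[\kappa\varepsilon-\varepsilon(\gamma+\varepsilon)\big]\mu_J(t)=-4m\alpha\eta^2\varepsilon^2\mu_J(t).$$
After the replacement, $W_j(t)$ equals
$$q\varepsilon\sum_{i':\ \tau_{i'}<t}s_{i'}\,(1-q)^{n(\tau_{i'},t)}\,\mu_J(\tau_{i'}).$$
Here $i'$ ranges over the block's inward transitions, $s_{i'}$ is the sign of the leaf, and $n(\tau,t)$ counts the block's inward labels in $(\tau,t)$.

This expression is independent of the outward labels. The outward signs sum to zero, so their terms $s\gamma W_j$ contribute nothing in expectation.

For an inward transition $i$ with $\tau_i=t$, we have $\sum_{i'\ne i}s_is_{i'}=-1$. Given also $\tau_{i'}=\tau<t$, the count $n(\tau,t)$ is binomial with parameters $2m-2$ and $t-\tau$. The conditional mean of $-s_iW_j(t)$ is therefore
$$q\varepsilon\int_0^t\big(1-q(t-\tau)\big)^{2m-2}\mu_J(\tau)\,d\tau.$$

The loop contributes $O(1/J)$. Summing over blocks gives, uniformly in $t$,
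$$\mu_J(t)=1+2mJ\alpha\eta^2\int_0^t\Big[-2\varepsilon^2\mu_J(t')+q\kappa\varepsilon\int_0^{t'}\big(1-q(t'-\tau)\big)^{2m-2}\mu_J(\tau)\,d\tau\Big]dt'+O(1/J).$$
Finally, $4mJ\alpha\eta^2\varepsilon^2=L+O(1/J)$ and $q=L/(2m)$. So $\mu_J$ satisfies the integrated form of (12) up to $O(1/J)$. Gronwall's inequality gives $\sup_t|\mu_J(t)-\mu(t)|=O(1/J)$. ∎

*Proof of Lemma 5.3.* (i) By Lemma 5.1 we may start from $W_1=0$. During a pass, $X$ changes by $O(\eta^2)(|X|+r)$. Freezing $X$ on the right sides of (11) therefore alters its total increment by $O(\eta^4)(|X|+r)$.

With $X$ frozen, the first inward transition sees $W_1=0$. The second has the opposite sign, so it sees $-sW_1=q(r+\varepsilon X)$. The outward terms $s\gamma W_1$ have total mean zero, because swapping the two outward transitions reverses their sum. The mean increment is thus
$$\alpha\eta^2\big[\kappa(2+q)(r+\varepsilon X)-2\kappa r-2\varepsilon(\gamma+\varepsilon)X-(1-\gamma)X\big]=\alpha\eta^2\big[q\kappa r+(q\kappa\varepsilon-\zeta)X\big].$$

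(ii) In this part, implied constants are universal. Expanding the product of the five update matrices gives
$$M=1+\sum_{k=1}^5(-1)^kE_kP_k.$$
Here $E_k$ is the $k$-th elementary symmetric polynomial of the five stepsizes, and $P_k$ is the average of $v_0^\top A_{i_1}\cdots A_{i_k}v_0$ over tuples of distinct indices. We have $E_k\le10a^k$ and $E_2\ge2a^2/5$.

Every transition has $\psi_i^\top v_0=O(\varepsilon)$, so $P_k=O(\varepsilon)$ for all $k$. By (10), $P_1=\eta^2\zeta/5=O(\varepsilon^2)$ and
$$20P_2=\eta^4\zeta^2-\sum_i(\psi_i^\top\phi_i)\,v_0^\top A_iv_0.$$
For the two inward transitions, $\psi_i^\top\phi_i=p^2+O(\varepsilon)$ and $v_0^\top A_iv_0=-\kappa\varepsilon\eta^2$. For the other three, both factors are $O(\varepsilon)$. Hence $20P_2=2p^2\eta^2\varepsilon+O(\varepsilon^2)$. Substituting these estimates into the expansion of $M$ proves (ii). ∎
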